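# High-dimensional Contextual Bandit Problem with Few Commits: $K-1$ Are Necessary and Sufficient for Gaussian Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Komiyama and Imaizumi (2023) showed that explore-then-commit with the minimum-norm interpolator can have sublinear regret in linear contextual bandits with more features than rounds. They left open whether more adaptive algorithms do better. We determine how much adaptivity is needed. Consider a fixed number $K$ of arms with jointly Gaussian contexts of effective dimension $D$, and algorithms that replace their policy at most $S$ times, at moments chosen from the data. Up to logarithmic factors, the minimax regret is $D(T/D)^{1/(2-2^{-S})}$ if $S\le K-2$, and $\sqrt{DT}$ if $S\ge K-1$. Hence, with three or more arms, no estimator, exploration policy or stopping rule improves the explore-then-commit rate $D^{1/3}T^{2/3}$. With two arms, a different stopping rule makes explore-then-commit optimal among all algorithms. The same threshold $K-1$ governs the problem for every known covariance, including low-dimensional ones, for which earlier algorithms use $\log\log T$ policy updates.

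## 1 Introduction

In a linear contextual bandit problem (Abe and Long, 1999), an agent sees a feature vector for each of $K$ arms and pulls one of them. The mean reward is linear in the features of that arm. The simplest strategy is explore-then-commit (EtC): run an experiment, fit a model, and deploy the resulting policy for the remaining rounds. It is attractive whenever each deployment is expensive.

Komiyama and Imaizumi (2023) analyzed EtC when the dimension $p$ exceeds the horizon $T$ and the parameters are dense. They fit the minimum-norm interpolator and control it by the theory of benign overfitting (Bartlett et al., 2020; Tsigler and Bartlett, 2023). If the error after $N$ samples is of order $\sqrt{D/N}$, their regret is of order $D^{1/3}T^{2/3}$. Their adaptive variant, AEtC, chooses the commit time from the observed contexts. Their lower bound concerns only the exploration length of their own algorithm, and they list general lower bounds and more adaptive algorithms as open directions. The follow-up works of Iwazaki et al. (2025) and Zhao et al. (2025) also use EtC.

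A natural way to interpolate between EtC and full adaptivity is to allow $S$ commits. If their times are fixed in advance, this is batched learning, where about $\log\log T$ batches are needed for the optimal rate (Perchet et al., 2016; Gao et al., 2019). This remains so for Gaussian contexts (Han et al., 2020). If the times may depend on the data, the best guarantee we know for stochastic contexts is still $O(\log\log T)$ updates (Ruan et al., 2021; Simchi-Levi and Xu, 2022; Yu and Oh, 2026).

Our starting point is a detail of the hard instance of Komiyama and Imaizumi: it has *three* arms, with reward gaps on *two* scales. Is the third arm essential? Without contexts, it is. Sequential stopping makes two-armed EtC minimax optimal in order (Garivier et al., 2016), and successive elimination changes its active set at most $K-1$ times (Even-Dar et al., 2006). That counting argument fails with contexts. Every arm may be optimal somewhere, so none can be discarded, and the boundaries between the arms must be learned. Nevertheless, we show that $K-1$ is the right number for Gaussian contexts.

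This paper has three contributions.

First, we give an algorithm, explore-then-split (EtS), that attains the fully adaptive rate with at most $K-1$ commits, whatever the horizon. It allows arbitrary correlation between the arms and works with the minimum-norm interpolator.

Second, we prove that every algorithm with $S\le K-2$ commits suffers the regret of batched learning. Together with a standard batched algorithm, this gives the minimax regret for all $S$ and $K$, up to logarithms and factors depending on $K$.

Third, we show that both ingredients of EtS are needed. The batched lower bound holds even for two arms if the commit times ignore the rewards, as in AEtC, or if the contexts are Gaussian arm by arm but not jointly.

## 2 Preliminary

### 2.1 Notation

We write $[K]=\{1,\dots,K\}$, $\ell=\log T$ and $\|y\|_\Sigma^2=y^\top\Sigma y$. We assume $K\ge2$ and $T\ge\max\{K,3\}$. The letter $C$ denotes universal constants that may change between occurrences, and $C_r,C_e,C_a$ are fixed, sufficiently large universal constants. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\ell$ and factors depending only on $K$.

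### 2.2 Problem Setup

The contexts $X(t)=(X^{(1)}(t),\dots,X^{(K)}(t))$ are i.i.d. over rounds. Each $X^{(i)}(t)$ has law $N(0,\Sigma^{(i)})$ on $\mathbb R^p$, where $p\le\infty$, $\operatorname{tr}\Sigma^{(i)}<\infty$ and $\|\Sigma^{(i)}\|_{\rm op}\le1$. An instance is *jointly Gaussian* if $X(t)$ is Gaussian as a whole. This covers independent contexts as well as one context shared by all arms.

Arm $i$ has an unknown parameter with $\|\theta^{(i)}\|_2\le1$ and mean reward $\mu_i(x)=\langle x^{(i)},\theta^{(i)}\rangle$. The agent sees $X(t)$, pulls $I(t)$, and receives $\mu_{I(t)}(X(t))+\xi(t)$. The noise is i.i.d., centered, $1$-sub-Gaussian and independent of the contexts. The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_i\mu_i(X(t))-\mu_{I(t)}(X(t))\Big).$$

A *policy* $\pi$ assigns a distribution $\pi(\cdot\mid t,x)$ on $[K]$ to each round $t$ and context $x$. Before seeing $X(t)$, an algorithm selects a policy $\pi_t$ using all earlier observations. The arm is then drawn from $\pi_t(\cdot\mid t,X(t))$.

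**Definition 1 (Commit).** An algorithm *commits* after round $t$ if $\pi_{t+1}\ne\pi_t$. An *$S$-commit algorithm* commits at most $S$ times, almost surely.

Round-robin exploration is a single policy, so EtC and AEtC are $1$-commit algorithms.

### 2.3 Effective Dimension of Covariance Matrix

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, padded with zeros, and let $\tau_k=\sum_{j>k}\lambda_j$. The effective ranks of Bartlett et al. (2020) are
$$r_k=\tau_k/\lambda_{k+1},\qquad R_k=\tau_k^2\Big/\sum_{j>k}\lambda_j^2 .$$
We set both to $\infty$ if $\tau_k=0$, and define the *effective dimension*
$$D_T(\Sigma)=\min\{k+\tau_k+T^2/R_k:\ k\ge0,\ r_k\ge C_rT\},$$
with $\min\emptyset=\infty$. The ratio $D_T/T$ is a bias-plus-variance bound for the interpolator with $T$ samples. The effective dimension never exceeds the rank, and it can be $o(T)$ when $p=\infty$.

## 3 Explore-then-Split with Interpolation

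We first explain the idea for two arms. Let the gap $\mu_1-\mu_2$ have standard deviation $\Delta$. One round of exploration costs about $\Delta$. After $N$ rounds the estimation error is about $u=\sqrt{D/N}$. The greedy policy errs only when the gap is below $u$, which has probability about $u/\Delta$. Committing at time $N$ therefore costs about
$$N\Delta+\frac{TD}{N\Delta}.$$
If we stop when $N\Delta\approx\sqrt{DT}$, the cost is $\sqrt{DT}$ for every $\Delta$.

For $K$ arms, EtS maintains a partition of $[K]$ into clusters of arms that it has not yet separated. Each commit splits a cluster, so there are at most $K-1$ commits. A cluster $v$ has a set of arms $\mathcal K_v$, a polyhedron $A_v$ of contexts on which it is explored, and a minimum sample count $N_v$. An arm of $v$ is *active* at $x$ if $x\in A_v$.

The inputs are a number $D$ and an estimator. The default estimator is $\hat\theta=\mathbf X^+\mathbf Y$, where $\mathbf X^+$ is the pseudoinverse of the design matrix. This is the minimum-norm interpolator whenever interpolation is possible. Set
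$$\beta=\lceil C_a\ell\rceil,\qquad Q=C_aK\ell^3D,\qquad u(N)=\sqrt{Q/N},\qquad h(N)=\sqrt{QT}/N .$$

**Algorithm 1: Explore-then-Split (EtS).**

Start with one cluster, the root. It has all arms, the whole context space, and minimum count $\lceil Q\rceil$. Set $\underline d_{ij}=0$ for all $i,j$.

*Policy.* Draw $J$ uniformly from $[K]$ and pull it if it is active. Otherwise pull the first active arm, or arm $1$ if none is active.

*Updates.* Each current cluster $v$ with at least two arms proceeds as follows. A *visit* is a round, after the creation of $v$, with $X(t)\in A_v$. The contexts of the first $\beta$ visits form a holdout set $\mathcal H_v$. After the $N$-th further visit, if $N\ge N_v$, perform a *check*:

1. For each $i\in\mathcal K_v$, fit $\hat\theta^{(i)}$ on those further visits that had $J=i$. Put $\hat\mu_i(x)=\langle x^{(i)},\hat\theta^{(i)}\rangle$.
2. For $i,j\in\mathcal K_v$, put $\hat d_{ij}=\max_{x\in\mathcal H_v}|\hat\mu_i(x)-\hat\mu_j(x)|$, and update $\underline d_{ij}\leftarrow\max\{\underline d_{ij},\ \hat d_{ij}-u(N)\}$.
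3. Join $i,j\in\mathcal K_v$ by an edge if $\underline d_{ij}<h(N)$. If this graph is connected, end the check.
4. Otherwise, for $i,j$ in different components, store $\hat g_{ij}=\hat\mu_i-\hat\mu_j$ and $u_{ij}=u(N)$ permanently. Replace $v$ by one child $w$ for each component $\mathcal K_w$. With representative $r=\min\mathcal K_w$, set $N_w=N$ and
$$s_w=\beta\Big(\max_{i\in\mathcal K_w}\hat d_{ir}+u(N)\Big),\qquad A_w=\{x\in A_v:\ \hat g_{rj}(x)\ge-u_{rj}-s_w\ \text{ for all }j\notin\mathcal K_w\}.\tag{1}$$

The obvious region for a cluster is the set where one of its arms has the largest estimate. That set need not be convex, and a fit that is accurate on its large pieces may be poor on its small ones. The slack $s_w$ in (1) lets us use a convex region instead. Exploring the slack costs regret, and the running maximum $\underline d_{ij}$ forces a further split before this cost becomes large.

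**Remark 1 (Two arms).** Once all clusters are singletons, our analysis permits pulling any active arm. For $K=2$ the greedy arm is always active. EtS may then explore uniformly, stop when $\underline d_{12}\ge h(N)$, and play greedily. This is EtC with a reward-dependent stopping rule.

## 4 Theory of Algorithms with Few Commits

This section states the results and sketches the two main proofs. Complete proofs are in Appendices C–F.

### 4.1 Estimation Error by Selective Exploration

After the first commit, whether an arm is sampled depends on the context. We need an error bound that tolerates this. A *selection* is a sequence $W(t)\in\{0,1\}$ such that the pairs $(X(t),W(t))$ are i.i.d. and independent of the noise. An estimator for arm $i$ is given the number $n$ of elapsed rounds, together with the contexts and rewards of arm $i$ in the rounds with $W(t)=1$.

**Definition 2 (Error function).** An *error function* is a nonincreasing map $\mathrm{Err}:\{0,\dots,T\}\to(0,1]$ such that $\mathrm{Err}(1)=1$ and $n\,\mathrm{Err}(n)^2$ is nondecreasing. An estimator *attains* it if, for each arm $i$, selection $W$ and $n\in[T]$, with probability at least $1-T^{-10}$,
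$$\mathbb E\big[W\min\{\langle X^{(i)},\hat\theta^{(i)}-\theta^{(i)}\rangle^2,1\}\big]\le C_e\,\ell\,\mathrm{Err}(n)^2 .\tag{2}$$
The expectation is over a fresh pair $(X,W)$.

For $D\ge1$, and for $\Sigma$ with $\lambda_1=1$, we use the error functions
$$\mathrm{Err}_D(n)^2=\min\{1,D/n\},\qquad \mathrm{Err}_\Sigma(n)^2=\max_{d\ge1}\min\{\lambda_d,d/n\}.$$

**Lemma 1.**

(a) If $D_T(\Sigma^{(i)})\le D$ for all $i$, then $\mathbf X^+\mathbf Y$ attains $\mathrm{Err}_D$.

(b) If all arms have a known covariance $\Sigma$ with $\lambda_1=1$, then least squares on its top $\max\{d:\lambda_d\ge d/n\}$ eigenvectors attains $\mathrm{Err}_\Sigma$.

### 4.2 Regret Bound of Explore-then-Split

**Theorem 2.** Suppose that the instance is jointly Gaussian and the estimator attains $\mathrm{Err}$. Then EtS with $D=T\,\mathrm{Err}(T)^2$ commits at most $K-1$ times and satisfies
$$R(T)\le C(K\ell)^{9/2}\,T\,\mathrm{Err}(T).$$

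*Proof sketch.* Conditioned on a polyhedron, a linear function of the context is log-concave. This turns (2) into a pointwise error bound $u(N)$, and it gives anti-concentration of the gaps. A cluster that survives $N$ visits has gaps $\tilde O(h(N))$, and these sum to $\tilde O(\sqrt{QT})$. A pair separated at count $N$ costs $\tilde O(u(N)^2/h(N))$ in each later round. This ratio equals $\sqrt{Q/T}$ for every $N$, so a stored boundary never needs to be estimated again. ∎

For fewer commits, the relevant quantity is the best left Riemann sum of the error function with $S+1$ steps:
$$L_S(\mathrm{Err})=\min_{0=t_0\le t_1\le\dots\le t_{S+1}=T}\ \sum_{m=1}^{S+1}(t_m-t_{m-1})\,\mathrm{Err}(t_{m-1}),$$
where the $t_m$ are integers. For $S=1$ this is the balance between exploration and exploitation in Theorem 4 of Komiyama and Imaizumi (2023). The next bound follows from the method of Simchi-Levi and Xu (2022).

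**Proposition 3.** If an estimator attains $\mathrm{Err}$, then an $S$-commit algorithm with fixed commit times has $R(T)\le C(S+1)K\ell\,L_S(\mathrm{Err})$. Joint Gaussianity is not required.

### 4.3 Matching Lower Bound

In the next theorem, all arms have covariance $\Sigma$, the algorithm knows the law of the contexts, and the noise is $N(0,1)$.

**Theorem 4.** Let $\lambda_1=1$, $T>(S+1)^2$ and $L=L_S(\mathrm{Err}_\Sigma)$.

(a) Let the arms have independent contexts and let $K\ge S+2$. Every $S$-commit algorithm has $\sup_\theta R(T)\ge C^{-(S+1)}L$.

(b) Let the arms have independent contexts and let $K\ge2$. The same bound holds if the $S$ rounds after which the algorithm may commit are determined by the contexts and its internal randomness alone.

(c) For every $K\ge2$, there is a joint law of the contexts with marginals $N(0,\Sigma)$ under which every $S$-commit algorithm has $\sup_\theta R(T)\ge C^{-(S+1)}\sqrt{\lambda_{S+1}}\,L$.

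(d) Let the arms have independent contexts and let $K\ge2$. Every algorithm has $\sup_\theta R(T)\ge T\,\mathrm{Err}_\Sigma(T)/14$.

*Proof sketch.* For (a), we choose $S+1$ consecutive time windows. Arm $m$ receives a signal just too weak to be learned before window $m$. With probability depending only on $S$, every window begins with a policy that is poor for its own arm. The algorithm must get through some window without a commit, whichever stopping rule it uses. For (c), we couple two Gaussian contexts so that a single gap is a mixture of $S+1$ scales. ∎

### 4.4 Minimax Regret

**Theorem 5.** Consider the class of jointly Gaussian instances in either of two settings:

(i) The dimension is arbitrary, and the covariances are unknown with $D_T(\Sigma^{(i)})\le D$, where $3\le D\le T$. Put $\mathrm{Err}=\mathrm{Err}_D$.

(ii) All arms have a known covariance $\Sigma$ with $\lambda_1=1$, and the correlations between arms are unknown. Put $\mathrm{Err}=\mathrm{Err}_\Sigma$.

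The minimax regret of $S$-commit algorithms is
$$\tilde\Theta\big(L_S(\mathrm{Err})\big)\quad\text{if }S\le K-2,\qquad\qquad \tilde\Theta\big(T\,\mathrm{Err}(T)\big)\quad\text{if }S\ge K-1 .$$
In setting (i), these two rates are $D(T/D)^{1/(2-2^{-S})}$ and $\sqrt{DT}$.

In setting (i), the exponent of $T$ is therefore as follows.

| | $S=1$ | $S=2$ | $S=3$ | $S=4$ |
|---|---|---|---|---|
| $K=2$ | **1/2** | **1/2** | **1/2** | **1/2** |
| $K=3$ | 2/3 | **1/2** | **1/2** | **1/2** |
| $K=4$ | 2/3 | 4/7 | **1/2** | **1/2** |
| $K=5$ | 2/3 | 4/7 | 8/15 | **1/2** |
| Any $K$, commit times ignore rewards | 2/3 | 4/7 | 8/15 | 16/31 |

## 5 Adaptive Explore-then-Split on Benign Covariances

Komiyama and Imaizumi (2023) study two spectra in detail.

- **Example 1:** $p=\infty$ and $\lambda_j=j^{-(1+T^{-a})}$, with $0<a<1$.
- **Example 2:** $p\asymp T^c$ and $\lambda_j=j^{-b}$, with $0<b<1$ and $\max\{\frac2{2-b},\frac1{1-b^2}\}<c<\frac1{1-b}$.

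Like AEtC, EtS can run without knowing the example or its parameters. Pull a uniform arm in the first round, put $\hat\tau_i=\|X^{(i)}(1)\|_2^2$, and run EtS with the interpolator and
$$D=\ell\max_i(\hat\tau_i+T/\hat\tau_i).$$
This adds no commit, because the first policy of EtS is uniform for every $D$.

**Corollary 6.** Let the instance be jointly Gaussian, and let all arms have the spectrum of the same example, with unknown eigenvectors. For fixed $a,b,c$, the algorithm above has regret $\tilde O(T^{e})$, with $e$ given in the last column.

| | EtC of Komiyama and Imaizumi | EtS |
|---|---|---|
| Example 1 | $\max\{\frac{2+a}3,\,1-\frac a2\}$ | $\max\{\frac{1+a}2,\,1-\frac a2\}$ |
| Example 2 | $\frac{2+c(1-b)}3$ | $\frac{1+c(1-b)}2$ |

The improvement is strict throughout Example 2, and in Example 1 for $a>2/5$. For two arms it uses one commit.

The difference between two and three arms appears on Example 1 itself. There $\mathrm{Err}_\Sigma(n)\asymp n^{-1/4}$. Theorem 4 and Lemma 11 give the lower bound $T^{3/4}$ for all algorithms, and $T^{4/5}$ for all $1$-commit algorithms with $K\ge3$. At $a=2/5$, the exponent of Komiyama and Imaizumi is thus the best possible for one commit and three arms. At $a=1/2$, their exponent $5/6$ improves with one commit to the optimal $3/4$ for two arms, but it cannot go below $4/5$ for three.

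## A Limitations

- **Number of arms.** The threshold $K-1$ is exact, but the factors depending on $K$ and the logarithms are not optimized.
- **Gaussianity.** Theorem 2 assumes more than the sub-Gaussian model of Komiyama and Imaizumi. Theorem 4(c) shows that its conclusion fails in their full model.
- **Unknown covariance.** Theorem 5(i) is minimax over a class of covariances. We do not claim that the interpolator is optimal for each member of the class.
- **Monitoring.** EtS observes rewards and refits between commits. It saves deployments, and does not address delayed feedback.

## B Comparison with Earlier Methods

The exponent $1/(2-2^{-S})$ comes from batched bandits (Perchet et al., 2016), and Theorem 4(b) adapts the argument of Han et al. (2020). Simchi-Levi and Xu (2019) prove phase transitions for switches between *arms* without contexts, also by dividing time into windows. Ruan et al. (2021) give $\Theta(\log\log T)$ as the number of policy switches needed for general stochastic contexts. Theorem 2 shows that this growth disappears for a fixed number of jointly Gaussian arms.

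The quadratic cost of estimation error in Section 3 is the usual margin argument (Goldenshluger and Zeevi, 2013). Choosing the commit time from an estimate of the signal size appears in Garivier et al. (2016) and, for ellipsoidal action sets, in Zhang et al. (2025). Lemma 1(a) uses the head and tail decomposition of Bartlett et al. (2020) and Tsigler and Bartlett (2023). Lemma 1(b), Proposition 3 and Theorem 4(d) use standard arguments. The new results are Theorem 2, Theorem 4(a,c), and the resulting characterization.

Zhao et al. (2025) state smaller exponents for the examples of Section 5 under further assumptions, including a constant lower bound on each $\|\theta^{(i)}\|_{\Sigma^{(i)}}$. Their exponent for Example 1 is below $3/4$. By Theorem 4(d), such a rate cannot hold over the whole parameter ball considered here.

## C Proofs on Risk Bounds

**Proof of Lemma 1.** We drop the arm index and work in the eigenbasis of $\Sigma$. Each probabilistic estimate below fails with probability at most $T^{-12}$, and we use fewer than nine of them. Split the selected design matrix as $\mathbf X=(H,U)$, where $H$ consists of the first $k$ columns. Split $\delta=\hat\theta-\theta=(\delta_H,\delta_U)$ in the same way.

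For a class of sets of VC dimension $V$, with probability at least $1-\eta$, every set $B$ in the class satisfies
$$P(B)\le2P_n(B)+C\,\frac{V\log(2n+1)+\log(4/\eta)}n,$$
where $P_n$ is the empirical measure of $n$ i.i.d. samples (Boucheron et al., 2005, Theorem 5.1). Apply this to the sets $\{W=1,\langle X_H,y\rangle^2>s\}$, whose VC dimension is $O(k)$, and integrate over $s\in(0,1)$. Since $\min\{(z+z')^2,1\}\le2\min\{z^2,1\}+2z'^2$, we obtain
$$n\,\mathbb E[W\min\{\langle X,\delta\rangle^2,1\}]\le4\|H\delta_H\|^2+Ck\ell+2n\|\delta_U\|_\Sigma^2 .\tag{3}$$

For a matrix $F$ independent of the noise vector $\xi$, we also have
$$\|F\xi\|^2\le C\ell\|F\|_{\rm F}^2 .\tag{4}$$
Indeed, the triangle inequality over the rows of $F$ bounds the sub-exponential norm of $\|F\xi\|^2$ by $C\|F\|_{\rm F}^2$. Below, $\Pi$ is the projection onto the column space of $H$.

*(a)* Take $k$ attaining $D_T(\Sigma)$ and put $\tau=\tau_k$. If $\tau=0$, then $H\delta_H=\Pi\xi$, and (3) is at most $Ck\ell$.

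Let $\tau>0$, and let $\bar U$ contain the tail coordinates of all $T$ rounds, selected or not. For a unit vector $y$, the variable $y^\top\bar U\bar U^\top y$ is a sum of independent $\chi_1^2$ variables with weights $\lambda_j$, $j>k$. By Bernstein's inequality it is within $\tau/4$ of $\tau$, except with probability $2e^{-r_k/C}$. As $r_k\ge C_rT$, a $1/4$-net of size $9^T$ gives $\|\bar U\bar U^\top-\tau I\|_{\rm op}\le\tau/2$. Principal submatrices inherit this bound, so
$$\tfrac\tau2I\preceq UU^\top\preceq2\tau I,\qquad G:=\mathbf X\mathbf X^\top\succeq\tfrac\tau2I .$$
Bernstein's inequality also gives $\|U\Sigma_U^{1/2}\|_{\rm F}^2\le\|\bar U\Sigma_U^{1/2}\|_{\rm F}^2\le CT\sum_{j>k}\lambda_j^2$, where $\Sigma_U$ is the tail block of $\Sigma$.

Write $\delta=\delta^B+\delta^V$, where $\delta^B=-(I-\mathbf X^+\mathbf X)\theta$ and $\delta^V=\mathbf X^\top G^{-1}\xi$. Since $\|\delta^B\|\le1$ and $\mathbf X\delta^B=0$,
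$$\|H\delta^B_H\|^2=\|U\delta^B_U\|^2\le2\tau,\qquad n\|\delta_U^B\|_\Sigma^2\le T\lambda_{k+1}\le\tau .$$
The matrix $HH^\top G^{-1}=I-UU^\top G^{-1}$ has rank at most $k$ and norm at most $5$. Hence (4) gives
$$\|H\delta_H^V\|^2\le Ck\ell,\qquad n\|\delta_U^V\|_\Sigma^2\le C\ell T\tau^{-2}\|U\Sigma_U^{1/2}\|_{\rm F}^2\le C\ell T^2/R_k .$$
So (3) is at most $C\ell D$. The left side of (2) is also at most $1$, which proves (a).

*(b)* Let $k=\max\{d:\lambda_d\ge d/n\}$. Both $k/n$ and $\lambda_{k+1}$ are at most $\mathrm{Err}_\Sigma(n)^2$. Here $\hat\theta=(H^+\mathbf Y,0)$, so $H\delta_H=\Pi(U\theta_U+\xi)$ and $\|\delta_U\|_\Sigma^2\le\lambda_{k+1}$. A Gaussian tail bound over all $n$ rounds gives $\|U\theta_U\|^2\le C\ell n\lambda_{k+1}$. With (4), we find that (3) is at most $C\ell(k+n\lambda_{k+1})$. ∎

## D Proofs for the Upper Bounds

Write $g_{ij}=\mu_i-\mu_j$. The regret of one round is at most $2\max_i|\mu_i|$. By Cauchy–Schwarz, an event of probability $\eta$ therefore contributes at most $2\sqrt{K\eta}$ to the expected regret of that round.

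### D.1 Confidence Bounds on Polyhedra

Let $Z$ be a log-concave real random variable with $\sigma^2=\mathbb EZ^2>0$. Then, for all $z>0$,
$$\mathbb P(|Z|\le z)\le Cz/\sigma,\qquad \mathbb P(|Z|>z)\le e^{1-z/\sigma}.\tag{5}$$
The first bound is the degree-one case of Carbery and Wright (2001, Theorem 8), and the second is in Lovász and Vempala (2007, Section 5). In particular, $|Z|\ge\sigma/C$ with probability at least $1/2$.

Restriction to a convex set and taking marginals both preserve log-concavity. Thus (5) applies to any linear function of a jointly Gaussian context conditioned on a polyhedron. Only finitely many linear functions are involved, so this includes $p=\infty$.

Let $\mathbb P_v$ be the law of a fresh context conditioned on $A_v$, and put $d^v_{ij}=\max_{x\in\mathcal H_v}|g_{ij}(x)|$.

**Lemma 7.** Assume the hypotheses of Theorem 2 and $Q<T$. With probability at least $1-CT^{-5}$, the following hold for every cluster $v$ that completes its holdout set, and all $i,j\in\mathcal K_v$.

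(i) $\mathbb P_v(|g_{ij}|>\beta d_{ij}^v)\le T^{-10}$.

(ii) If $d^v_{ij}>0$, then $\mathbb P_v(|g_{ij}|\le z)\le C\ell z/d^v_{ij}$ for all $z>0$.

(iii) At each check, $\mathbb P_v(|\hat\mu_i-\hat\mu_j-g_{ij}|>u(N))\le T^{-10}$ and $|\hat d_{ij}-d^v_{ij}|\le u(N)$.

*Proof.* Note that $\beta\le Q<T$. Condition on the past at the stopping time at which $v$ is created. We may assume $q=\mathbb P(X\in A_v)>0$. Extend the i.i.d. sequence $(X(t),J(t),\xi(t))$ beyond $T$, and define the estimates of $v$ as if it never split. They agree with the actual estimates while $v$ exists. The holdout points are i.i.d. from $\mathbb P_v$. The rounds after the holdout set is completed are i.i.d. and independent of it.

Let $\sigma^2=\mathbb E_vg_{ij}^2$. If $\sigma=0$, then (i) and (ii) are immediate. Otherwise (5) gives $\sigma/C\le d_{ij}^v\le C\ell\sigma$, except with probability $2^{-\beta}+\beta T^{-10}$. For large $C_a$, a second application of (5) gives (i) and (ii).

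For (iii), consider the first $n\le T$ rounds after the holdout set is completed, and let $N$ be the number of visits among them. Bernstein's inequality gives $N\le2nq+C\ell$, except with probability $T^{-10}$. Put $e=\hat\mu_i-\mu_i$ and $m=\mathbb E_v\min\{e^2,1\}$. Applying (2) to $W=\mathbf 1\{X\in A_v,J=i\}$ gives $qm/K\le C_e\ell\,\mathrm{Err}(n)^2$. Since $m\le1$ and $1\le n\,\mathrm{Err}(n)^2\le D$, we get $Nm\le CK\ell D$. Equivalently,
$$m\le\frac{C\,u(N)^2}{C_a\ell^2},$$
where $C$ does not depend on $C_a$.

At a check we have $N\ge Q$, so $u(N)\le1$ and $m<1/2$. By (5), $m\ge\frac12\min\{\mathbb E_ve^2/C,1\}$, and hence $\mathbb E_ve^2\le Cm$. For large $C_a$, the tail bound in (5) now gives $\mathbb P_v(|e|>u(N)/2)\le T^{-10}/2$. This proves the first claim of (iii). The holdout set is independent of the estimates, so the second claim follows except with probability $\beta T^{-10}$.

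A union bound over at most $K$ nonsingleton clusters, $K^2$ pairs and $T$ values of $n$ completes the proof. ∎

### D.2 Proof of Theorem 2

The policy changes only when the number of clusters increases, so there are at most $K-1$ commits. It remains to prove $R(T)\le CK^4\ell^3\sqrt{QT}$. This is trivial if $Q\ge T$, so assume $Q<T$. The rounds up to the first check number at most $3Q$ and cost at most $6\sqrt K\,Q$. We consider only later rounds.

Call the past of round $t$ *good* if the conclusions of Lemma 7 hold for all holdout sets and checks completed so far. Given a good past, call a context $x$ *typical* if, for every past or current cluster $v$ with $x\in A_v$:

- $|g_{ij}(x)|\le\beta d^v_{ij}$ for all $i,j\in\mathcal K_v$, provided that $\mathcal H_v$ is complete;
- $|\hat g_{ij}(x)-g_{ij}(x)|\le u_{ij}$ for every pair stored when $v$ split.

By Lemma 7, the past is good and $X(t)$ is typical, except with probability $CT^{-5}$. The exceptions contribute at most $C$ to the total regret. Fix a good past and a typical $x$, and let $i^*$ be an optimal arm at $x$. We use repeatedly that, from parent to child, regions shrink and minimum counts do not decrease.

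**Step 1: the optimal arm is active.** We argue by induction along the clusters that contain $i^*$, starting from the root. Suppose $x\in A_v$, and let $w$ be the child containing $i^*$, with representative $r$. By typicality and Lemma 7(iii),
$$|g_{ri^*}(x)|\le\beta d^v_{ri^*}\le s_w .$$
For $j\notin\mathcal K_w$, the pair $(r,j)$ was stored at $v$ or at an ancestor of $v$, whose region contains $x$. Therefore
$$\hat g_{rj}(x)\ge g_{rj}(x)-u_{rj}\ge g_{ri^*}(x)-u_{rj}\ge-s_w-u_{rj},$$
so $x\in A_w$. In particular, EtS pulls an active arm.

**Step 2: surviving clusters are small.** Let $w$ be a current cluster with $x\in A_w$. Let $N$ be the count at its latest check, or $N=N_w$ if it has had none. Put $h_w=h(N)$ if $|\mathcal K_w|\ge2$, and $h_w=0$ otherwise. We claim that
$$|g_{ij}(x)|\le3K\beta h_w\quad\text{for }i,j\in\mathcal K_w,\tag{6}$$
and, if $w$ is not the root,
$$s_w\le K\beta\big(h_w+u(N_w)\big).\tag{7}$$

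Both bounds are clear for a singleton. Otherwise, let $v=w$ if $w$ has been checked, and let $v$ be its parent if not. The latest check of $v$ had count $N$, and $\mathcal K_w$ was connected in its graph. Since $u(N)\le h(N)$, each edge of that graph satisfies
$$d^v_{ij}\le\underline d_{ij}+2u(N)\le3h(N).$$
The triangle inequality for $d^v$ and typicality give (6).

For (7), let $\hat d$ denote the distances computed at the split that created $w$. The numbers $\underline d_{ij}$ never decrease. Thus each of the same edges satisfies
$$\hat d_{ij}\le\underline d_{ij}+u(N_w)\le h(N)+u(N_w).$$
The triangle inequality for $\hat d$, along paths with at most $K-1$ edges, gives (7).

**Step 3: regret of one round.** Let the pulled arm $i$ belong to $w$. If $i^*\in\mathcal K_w$, then (6) bounds the regret. Otherwise, let $r$ be the representative of $w$ and put $j=i^*$. By (1), typicality, (7) and $u(N_w)\le u_{rj}$,
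$$0\le g_{jr}(x)\le2u_{rj}+s_w\le K\beta h_w+2K\beta u_{rj}.$$
So $g_{jr}(x)$ is at most $2K\beta h_w$ or at most $4K\beta u_{rj}$. Adding the bound (6) for $g_{ri}$, we find in all cases that
$$\mu_{i^*}(x)-\mu_i(x)\le5K\beta h_w+\sum_{j\notin\mathcal K_w}|g_{rj}(x)|\,\mathbf 1\{|g_{rj}(x)|\le4K\beta u_{rj}\}.\tag{8}$$
We bound the regret of the round by summing (8) over all current $w$ with $x\in A_w$.

**Step 4: summation.** At the $n$-th visit to a nonsingleton cluster, counting holdout visits, we have $n\le N+\beta+1\le3N$. Hence $h_w\le3\sqrt{QT}/n$. At most $K$ such clusters ever exist, so the first term of (8) contributes at most $CK^2\ell^2\sqrt{QT}$ in total.

For the second term, suppose that $(r,j)$ was stored at count $N'$. At that time $\underline d_{rj}\ge h(N')$. By Lemma 7(iii), some cluster $v$ containing both arms has $d^v_{rj}\ge h(N')$. This cluster is an ancestor of $w$, so $A_w\subseteq A_v$. Lemma 7(ii) gives, conditionally on the good past,
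$$\mathbb E\Big[\mathbf 1\{X\in A_w\}\,|g_{rj}|\,\mathbf 1\{|g_{rj}|\le4K\beta u(N')\}\Big]\le C\ell K^2\beta^2\,\frac{u(N')^2}{h(N')}\le CK^2\ell^3\sqrt{Q/T}.$$
Summing over at most $K^2$ pairs $(w,j)$ and $T$ rounds gives $CK^4\ell^3\sqrt{QT}$. ∎

### D.3 Proof of Proposition 3

We follow Simchi-Levi and Xu (2022), who use the inverse-gap weights of Abe and Long (1999). Take a grid attaining $L_S$ and delete repeated points. Since $\mathrm{Err}$ is nonincreasing, $t_m\mathrm{Err}(t_{m-1})\le L_S$. Run batches of lengths $t_1,t_2,\dots$ until round $T$.

Put $\varepsilon_m=CK\ell\,\mathrm{Err}(t_m)$, with $C$ large, and $\hat\mu^0=0$. For $m\ge1$, let $\hat\mu^m$ be the estimate from batch $m$, clipped to $[-B,B]$ with $B=C\sqrt\ell$. Let $\hat\Gamma^m_i=\max_j\hat\mu^m_j-\hat\mu^m_i$. Batch $m+1$ designates one greedy arm, pulls each other arm $i$ with probability
$$p_m(i\mid x)=\frac1{K(1+\hat\Gamma^m_i(x)/\varepsilon_m)},$$
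and pulls the greedy arm with the remaining probability.

If $e$ is the error of an estimate of $\mu_i$ before clipping, then its squared error after clipping is at most $4B^2\min\{e^2,1\}+4\mu_i^2\mathbf 1\{|\mu_i|>B\}$. The last term has mean at most $1/T\le\mathrm{Err}(t_m)^2$. So (2) shows that, except with probability $T^{-8}$, every completed batch satisfies
$$\mathbb E\sum_ip_{m-1}(i\mid X)(\hat\mu^m_i-\mu_i)^2\le\frac{\varepsilon_m^2}{50K}.$$

For a deterministic rule $f$ from contexts to arms, let $\rho(f)$ be its expected regret in one round, and let $\hat\rho_m(f)=\mathbb E\hat\Gamma^m_{f(X)}(X)$. We prove $\hat\rho_m(f)\le2\rho(f)+\varepsilon_m$ by induction. This is trivial for $m=0$. Given the bound for $m-1$, Cauchy–Schwarz and $\varepsilon_m\le\varepsilon_{m-1}$ yield
$$\big|\mathbb E(\hat\mu^m_{f(X)}-\mu_{f(X)})\big|\le\Big[\frac{\varepsilon_m^2}{50}\Big(2+\frac{2\rho(f)}{\varepsilon_{m-1}}\Big)\Big]^{1/2}\le\frac{\varepsilon_m+\rho(f)}5 .$$
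Applying this to $f$ and to the optimal rule gives $\rho(f)\le\frac54\hat\rho_m(f)+\frac12\varepsilon_m$. In particular, the greedy rule has regret at most $\varepsilon_m/2$. Applying it to $f$ and to the greedy rule then gives $\hat\rho_m(f)\le\frac65\rho(f)+\frac12\varepsilon_m$, which closes the induction.

The policy $p_m$ is a mixture of deterministic rules whose average $\hat\rho_m$ is at most $\varepsilon_m$. For $m\ge1$, its regret is therefore at most $2\varepsilon_m$ per round. The same holds for $m=0$, since $\varepsilon_0\ge\sqrt K$. The total regret is at most $C+2\sum_mt_{m+1}\varepsilon_m\le C(S+1)K\ell L_S$. ∎

## E Proofs for the Lower Bounds

### E.1 One Hidden Signal

Fix $d$ eigen-directions of $\Sigma$ with positive eigenvalues, and let $Z\sim N(0,I_d)$ be the corresponding standardized coordinates of a context. For $\omega\in\{\pm1\}^d$, a *signal* of size $\Delta$ is the linear function
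$$\psi=\Delta\langle\omega,Z\rangle/\sqrt d .$$
If the eigenvalues used are at least $\lambda$, its parameter vector has squared norm at most $\Delta^2/\lambda$.

**Lemma 8.** Fix $\omega$. Let $\epsilon\in\{\pm1\}$ be a random guess of the sign of $\psi$, and put $\nu=\mathbb E[\epsilon Z]$. Then $\|\nu\|\le1$ and
$$\mathbb E\big[|\psi|\mathbf 1\{\epsilon\psi<0\}\big]=\frac\Delta2\Big(\sqrt{2/\pi}-\frac{\langle\nu,\omega\rangle}{\sqrt d}\Big).$$

*Proof.* For a unit vector $y$, we have $\langle\nu,y\rangle\le\mathbb E|\langle Z,y\rangle|\le1$. The identity follows from $2|\psi|\mathbf 1\{\epsilon\psi<0\}=|\psi|-\epsilon\psi$. ∎

**Lemma 9.** Let $\omega$ be uniform and independent of all other parameters. Suppose that it enters each mean reward only through an additive term $0$ or $\pm\psi$. Let $\mathcal F$ be generated by the other parameters, all $T$ contexts, the algorithm's randomness and the first $n$ rewards. Every $\mathcal F$-measurable vector $\nu$ with $\|\nu\|\le1$ satisfies
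$$\mathbb E\langle\nu,\omega\rangle/\sqrt d\le\Delta\sqrt{n/d}.$$

*Proof.* Compare with the model in which $\psi$ is replaced by zero. The chain rule for relative entropy bounds the mutual information by $I(\omega;\mathcal F)\le n\,\mathbb E\psi^2/2=n\Delta^2/2$. Since $\mathbb Ee^{\langle y,\omega\rangle}\le e^{\|y\|^2/2}$, the variational formula for relative entropy shows that the posterior has divergence at least $\frac12\|\mathbb E[\omega\mid\mathcal F]\|^2$ from the prior. Thus $\mathbb E\|\mathbb E[\omega\mid\mathcal F]\|^2\le n\Delta^2$. Cauchy–Schwarz completes the proof. ∎

### E.2 Proof of Theorem 4

Write $\mathrm{Err}=\mathrm{Err}_\Sigma$, $M=S+1$ and $\kappa=3^{-M}/2$. All sign vectors below are independent and uniform, and we bound the regret averaged over them. Let $\rho_t(\pi)\ge0$ be the expected regret of $\pi(\cdot\mid t,\cdot)$ on a fresh context, given the parameters. Because $\pi_t$ is chosen before $X(t)$ is seen, the regret equals $\mathbb E\sum_t\rho_t(\pi_t)$.

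**Windows.** Put $\Lambda=L/M$. Since $L\ge T\,\mathrm{Err}(T)\ge\sqrt T>M$, we have $\Lambda>1$. Define $t_0=0$ and $t_m=t_{m-1}+\lceil\Lambda/\mathrm{Err}(t_{m-1})\rceil-1$. Then
$$\Lambda/2\le(t_m-t_{m-1})\,\mathrm{Err}(t_{m-1})<\Lambda .\tag{9}$$
Each of $t_1,\dots,t_M$ is less than $T$. Otherwise, truncating at $T$ would give a grid with sum less than $M\Lambda=L$.

Window $m$ consists of the rounds $t_{m-1}+1,\dots,t_m$. With at most $M-1$ commits, some window uses its initial policy throughout. Choose $d_m$ such that $\min\{\lambda_{d_m},d_m/t_{m-1}\}=\mathrm{Err}(t_{m-1})^2$.

**Part (a).** For $m\le M$, let $\mu_m$ be a signal on the top $d_m$ directions of arm $m$, with coordinates $Z^{(m)}$, signs $\omega^{(m)}$ and size
$$\Delta_m=\kappa\,10^{-m}\,\mathrm{Err}(t_{m-1}).$$
Its parameter has norm at most $1$, and $\Delta_m\sqrt{t_{m-1}/d_m}\le\kappa$. All other arms have parameter zero. There is at least one such arm, because $K\ge M+1$.

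For a fresh context, let $G_m=\{\mu_1,\dots,\mu_{m-1}\le0\}$. This event has probability $2^{1-m}$ and is independent of the contexts of arms $m,\dots,K$. Put $\epsilon=1$ if arm $m$ is pulled, and $\epsilon=-1$ otherwise. On $G_m$, the best mean is at least $\max\{\mu_m,0\}$, and every arm other than $m$ has mean at most $\sum_{l>m}(\mu_l)_+$. So on $G_m$ the regret is at least
$$|\mu_m|\mathbf 1\{\epsilon\mu_m<0\}-\sum_{l>m}(\mu_l)_+ .$$
The subtracted sum has mean at most $\Delta_m/(9\sqrt{2\pi})$.

Let $\nu_m$ be $\mathbb E[\epsilon Z^{(m)}\mid G_m]$ under the initial policy of window $m$, averaged over the rounds of that window. It is a function of this policy and of $\omega^{(1)},\dots,\omega^{(m-1)}$. Put
$$\alpha_m=\langle\nu_m,\omega^{(m)}\rangle/\sqrt{d_m}\in[-1,1].$$
If $\alpha_m\le1/2$, then Lemma 8 shows that the average of $\rho_t$ for this policy over the window is at least
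$$2^{1-m}\Delta_m\Big(\frac{\sqrt{2/\pi}-1/2}2-\frac1{9\sqrt{2\pi}}\Big)\ge\frac{2^{1-m}\Delta_m}{10}.\tag{10}$$

The window without a commit is random, so we need (10) for all $m$ at once. Let $B_m=\{\alpha_1,\dots,\alpha_m\le1/2\}$ and $P_m=\mathbb P(B_m)$, with $P_0=1$. The vector $\mathbf 1_{B_{m-1}}\nu_m$ is determined by the first $t_{m-1}$ rounds, the algorithm's randomness and the signs of earlier arms. Lemma 9 gives
$$\kappa\ge\mathbb E[\mathbf 1_{B_{m-1}}\alpha_m]\ge\tfrac12(P_{m-1}-P_m)-P_m .$$
Hence $P_m+\kappa\ge(P_{m-1}+\kappa)/3$, and so $P_M\ge3^{-M}-\kappa=\kappa$.

On $B_M$, apply (9) and (10) to a window without a commit. This gives $\sum_t\rho_t(\pi_t)\ge\kappa\,20^{-M}\Lambda/10$. The average regret is therefore at least $\kappa^220^{-M}L/(10M)\ge C^{-M}L$.

**Part (b).** Let $F_m$ be the event that no commit is permitted between two rounds of window $m$. It depends only on the contexts and the internal randomness. Some fixed $m$ has $\mathbb P(F_m)\ge1/M$.

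Give arm $1$ the signal of dimension $d_m$ and size $\Delta_m$ from part (a), and give all other arms parameter zero. Put $\epsilon=1$ exactly when arm $1$ is pulled. The regret of a round is then $|\mu_1|\mathbf 1\{\epsilon\mu_1<0\}$. Define $\nu_m$ and $\alpha_m$ as before, without conditioning on $G_m$. Lemma 9 applied to $\mathbf 1_{F_m}\nu_m$ gives $\mathbb E[\mathbf 1_{F_m}\alpha_m]\le\kappa$. By Lemma 8 and (9), the regret is at least
$$(t_m-t_{m-1})\frac{\Delta_m}2\Big(\frac{\sqrt{2/\pi}}M-\kappa\Big)\ge C^{-M}L .$$

**Part (c).** We may assume $\lambda_M>0$. Divide the eigen-directions into $M$ classes by their index modulo $M$. In each round, draw $X^{(1)}\sim N(0,\Sigma)$ and an independent uniform class $\zeta\in[M]$. Obtain $X^{(2)}=\dots=X^{(K)}$ from $X^{(1)}$ by negating the coordinates in class $\zeta$. Every marginal is $N(0,\Sigma)$.

Let $\psi_m$ be a signal on the first $d'_m=\max\{1,\lfloor d_m/M\rfloor\}$ directions of class $m$, evaluated at $X^{(1)}$, with size
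$$\Delta'_m=\kappa\sqrt{\lambda_M/(2M)}\;\mathrm{Err}(t_{m-1}).$$
Give all arms the same parameter, namely that of $\sum_m\psi_m$. The directions used by $\psi_m$ have index at most $\max\{M,d_m\}$, so their eigenvalues are at least $\lambda_M\mathrm{Err}(t_{m-1})^2$. The parameter therefore has norm at most $1$. Also $d'_m\ge d_m/(2M)$, so $\Delta'_m\sqrt{t_{m-1}/d'_m}\le\kappa$.

Now $\mu_1-\mu_i=2\psi_\zeta$ for $i\ge2$. Put $G_m=\{\zeta=m\}$, and $\epsilon=1$ exactly when arm $1$ is pulled. On $G_m$ the regret is $2|\psi_m|\mathbf 1\{\epsilon\psi_m<0\}$. Define $\nu_m$, $\alpha_m$ and $B_m$ as in part (a). By Lemma 8, (10) holds with the lower bound $\Delta'_m/(4M)$. The signs of $\psi_m$ enter every mean only through $\pm\psi_m$, so Lemma 9 again gives $\mathbb P(B_M)\ge\kappa$. By (9), the regret is at least
$$\kappa^2\sqrt{\lambda_M/(2M)}\,\frac{\Lambda}{8M}\ge C^{-M}\sqrt{\lambda_M}\,L .$$

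**Part (d).** Choose $d$ attaining $\mathrm{Err}(T)$. Give arm $1$ a signal of size $\Delta=\mathrm{Err}(T)/2$ on the top $d$ directions, and give all other arms parameter zero. Then $\Delta\sqrt{T/d}\le1/2$. By Lemmas 8 and 9, every round has average regret at least $\frac\Delta2(\sqrt{2/\pi}-\frac12)\ge\mathrm{Err}(T)/14$. This part does not use the condition $T>(S+1)^2$. ∎

## F Proofs for the Minimax Rates and Examples

**Lemma 10.** For $3\le D\le T$, there is a covariance $\Sigma$ of rank greater than $T^2$ such that $\lambda_1=1$, $D_T(\Sigma)\le D$ and $\mathrm{Err}_\Sigma\ge\mathrm{Err}_D/\sqrt6$.

*Proof.* Let $d=\lfloor D/3\rfloor$, $q=\lceil C_rT^2\rceil$ and $\Sigma=I_d\oplus q^{-1}I_q$. Then $\tau_d=1$ and $r_d=R_d=q$, so $D_T(\Sigma)\le d+2\le D$. Moreover, $\mathrm{Err}_\Sigma(n)^2\ge\min\{1,d/n\}$ and $d\ge D/6$. ∎

**Lemma 11.** Let $\mathrm{Err}(n)=\min\{1,(D/n)^\gamma\}$, with $1\le D\le T$ and $0<\gamma\le1/2$. Put $z=(T/D)^{(1-\gamma)/(1-\gamma^{S+1})}$. Then $Dz\le L_S\le2(S+1)Dz$.

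*Proof.* Let $e_m=1+\gamma+\dots+\gamma^{m-1}$, so that $z^{e_{S+1}}=T/D$. The grid $t_m=\lceil Dz^{e_m}\rceil$, $m\ge1$, has $t_m\mathrm{Err}(t_{m-1})\le2Dz$. This gives the upper bound.

Conversely, an optimal grid has $t_m\le L_S/\mathrm{Err}(t_{m-1})$, and $L_S\ge T\,\mathrm{Err}(T)\ge D$. Induction gives $t_m/D\le(L_S/D)^{e_m}$. The case $m=S+1$ is the lower bound. ∎

**Proof of Theorem 5.** The upper bounds follow from Lemma 1, Theorem 2 and Proposition 3. The lower bounds follow from Theorem 4(a,d), applied in setting (i) to the covariance of Lemma 10. If $S\le K-2$ and $T\le(S+1)^2$, then $L_S\le K^2$ and part (d) suffices. Lemma 11 with $\gamma=1/2$ gives the explicit rate. ∎

**Proof of Corollary 6.** Constants in this proof may depend on $a,b,c$. Put $\tau=\operatorname{tr}\Sigma$.

In Example 1, take $k=\lceil C_rT^{1-a}\rceil$. Comparison with integrals gives
$$\tau_k\asymp\tau\asymp T^a,\qquad r_k\ge kT^a\ge C_rT,\qquad \sum_{j>k}\lambda_j^2\le1/k .$$
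Hence $D_T=O(T^a+T^{1-a})$.

In Example 2, $\tau\asymp T^{c(1-b)}$. Take $k$ to be a sufficiently large constant multiple of $(T/\tau)^{1/b}$. Since $c>1$, we have $k=o(p)$, so $\tau_k\asymp\tau$ and $r_k\ge C_rT$. Moreover,
$$\sum_{j>k}\lambda_j^2=O\big(\ell(k^{1-2b}+p^{1-2b})\big),\qquad\text{so}\qquad T^2/R_k=O\big(\ell(k+T^2/p)\big).$$
The conditions $c>1/(1-b^2)$ and $c>2/(2-b)$ make $k$ and $T^2/p$ polynomially smaller than $\tau$. Thus $D_T=O(\tau)$. Also $T/\tau=O(\tau)$, because $c(1-b)>1/(1+b)>1/2$.

In both examples, then, $D_T=O(\tau+T/\tau)$. By Bernstein's inequality, all $\hat\tau_i$ lie in $[\tau/2,2\tau]$, except with probability $2Ke^{-\tau/C}$. This exception contributes negligible regret. Otherwise, for large $T$,
$$D_T\le D\le T\qquad\text{and}\qquad D=O\big(\ell(\tau+T/\tau)\big).$$
Conditionally on the first round, Lemma 1(a) and Theorem 2 give regret $\tilde O(\sqrt{T\tau}+T/\sqrt\tau)$. These are the stated exponents. ∎
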